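# UNDERSTANDING FEEDBACK IN IDEALIZED ONLINE META-OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Short-horizon bias is usually analyzed through learning rate and momentum *schedules*, which are fixed before any noise is drawn. An online meta-optimizer instead looks ahead from the iterate it has actually reached. We ask what this feedback changes. We study a noisy quadratic of fixed dimension $d\ge 8$, with positive curvature and noise in every direction. Every $k$ steps, an idealized meta-optimizer picks the learning rate and momentum which exactly minimize the expected loss $k$ steps later. For every fixed $k$, we prove matching upper and lower bounds whose form depends only on the largest momentum $\bar\mu$ allowed. The expected excess loss is $\Theta(t^{-1})$ for $\bar\mu=0$, $\Theta(t^{-2})$ for $0<\bar\mu<1$, $\Theta(t^{-3})$ for $\bar\mu=1$, $e^{-\Theta(\sqrt t)}$ for $1<\bar\mu<\infty$, and $e^{-\Theta(t)}$ with no cap. No schedule does better than order $1/t$. The gain comes from information in the meta-objective. Whenever $\bar\mu>0$, the learning rates are summable, and the entire stream of training gradients is absolutely continuous with respect to pure noise.

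## 1 INTRODUCTION

A natural way to tune an optimizer is to simulate a few steps of training and choose the hyperparameters with the lowest resulting loss (Schraudolph, 1999). Wu et al. (2018) showed how badly this can go. On an ill-conditioned noisy quadratic, the greedy schedule shrinks the learning rate too early and ends far behind a schedule optimized for the whole run. They saw a similar collapse when a thoroughly optimized online meta-optimizer was applied to neural networks. Metz et al. (2019) found the same bias in truncated meta-training.

The two halves of this argument concern different objects. The greedy schedule is computed from the means and variances of the iterates, so every run uses the same hyperparameters. The online algorithm starts its lookahead from the current weights and velocity, so it can react to the noise it has received. With only two scalars to adjust, one might expect this to make little difference. Does it?

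We answer this question for the noisy quadratic, assuming that the meta-objective is minimized exactly and that the chosen values are held for the length of the lookahead. If only the learning rate is adapted, the loss still decays like $1/t$. If momentum is adapted too, even a one-step horizon eventually beats every schedule by an unbounded factor. In dimension at least 8 we determine the rate for every fixed horizon and every cap on the momentum, and find exactly five regimes. The cap $\bar\mu=1$, which is the upper limit of the parameterization used by Wu et al., is a critical case with rate $t^{-3}$.

The reason is that momentum lets the meta-optimizer decide whether to keep a random kick *after* seeing whether it pointed downhill. The learning rate still collapses, and training continues through selection of noise.

This does not give a sample-efficient algorithm, because the exact meta-objective knows the true loss. It shows that a well-optimized meta-objective can take over the training, and that a collapsing learning rate need not mean that progress has stalled. We also locate the onset of the effect. For spherical problems with a one-step horizon and a fixed cap in $(0,1]$, it takes order $d$ steps.

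## 2 NOISY QUADRATIC PROBLEM WITH FEEDBACK

### 2.1 BACKGROUND

Schaul et al. (2013) derived the greedy learning rate for the noisy quadratic. Wu et al. (2018) added momentum, and proved that the greedy learning rate is the best SGD schedule in the spherical case. Optimal and near-optimal schedules for least squares have since been studied in detail (Ge et al., 2019; Bordelon & Mori, 2026; Li et al., 2026). These schedules do not depend on the realized noise.

The closest analysis with feedback is by Collins-Woodfin et al. (2024). They study SGD without momentum under an idealized line search. Over $O(d)$ steps in high dimension, its loss concentrates on a deterministic curve, which can be much worse than that of a fixed learning rate. We adapt momentum as well, and let time grow with the dimension fixed.

The mechanism has relatives elsewhere. Discarding a velocity which points uphill is the adaptive restart rule of O'Donoghue & Candès (2015), and resembles bacterial run-and-tumble motion (Berg & Brown, 1972). Exact line search along random directions converges linearly; see Stich et al. (2013), who trace the method to Mutseniyeks and Rastrigin. Our uncapped case is an analogue of that result. We are not aware of earlier work deriving the three intermediate rates, or showing that a lookahead meta-objective produces this behavior.

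### 2.2 ANALYSIS

#### 2.2.1 Notations

Let $H=\mathrm{diag}(h_1,\dots,h_d)$. At each step we draw an independent $\mathbf c\sim\mathcal N(0,\mathrm{diag}(\sigma_i^2))$. All $h_i$ and $\sigma_i$ are positive. SGD with learning rate $\alpha$ and momentum $\mu$ performs

$$v\leftarrow \mu v-\alpha H(\theta-\mathbf c),\qquad \theta\leftarrow\theta+v. \tag{1}$$

The excess loss is $\mathcal E(\theta)=\frac12\theta^\top H\theta$. We start with $v_0=0$ and, except in Theorem 3, a fixed $\theta_0\ne0$.

#### 2.2.2 Problem formulation

Fix a horizon $k\ge1$ and a cap $\bar\mu\in[0,\infty]$. The **exact online meta-optimizer** works in rounds $t=0,1,\dots$:

1. Given $(\theta_t,v_t)$, choose real numbers $\alpha_t\ge0$ and $0\le\mu_t\le\bar\mu$ which minimize the expected loss after $k$ steps of (1) with these values.
2. Run those $k$ steps with fresh noise to obtain $(\theta_{t+1},v_{t+1})$.

When $v_t=0$ we set $\mu_t=0$ and optimize only $\alpha_t$. Ties are broken by any fixed measurable rule.

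This idealizes Algorithm 1 of Wu et al. Their experiments use finitely many meta-updates, and hold the result of a 5-step lookahead for 10 steps.

The baseline is the usual statistical limit. After $n$ steps of any deterministic schedule, each coordinate of $\theta$ is a combination of its initial value and $n$ samples, with deterministic weights summing to one. Cauchy–Schwarz gives

$$\mathbb E\,\mathcal E(\theta)\ \ge\ \frac12\sum_i\frac{h_i\sigma_i^2\theta_{0,i}^2}{\sigma_i^2+n\theta_{0,i}^2}=\Omega(1/n). \tag{2}$$

This holds even if the schedule is designed with knowledge of $\theta_0$ and $n$.

#### 2.2.3 Convergence rates

**Theorem 1** (Five regimes). *Let $d\ge8$ and $k\ge1$. As $t\to\infty$, the exact online meta-optimizer satisfies:*

| Momentum cap | $\mathbb E\,\mathcal E(\theta_t)$ |
|---|---|
| $\bar\mu=0$ | $\Theta(t^{-1})$ |
| $0<\bar\mu<1$ | $\Theta(t^{-2})$ |
| $\bar\mu=1$ | $\Theta(t^{-3})$ |
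| $1<\bar\mu<\infty$ | $\exp(-\Theta(\sqrt t))$ |
| $\bar\mu=\infty$ | $\exp(-\Theta(t))$ |

*The constants depend on $H$, the $\sigma_i$, $\theta_0$, $k$ and $\bar\mu$. All the upper bounds, and the lower bounds for $\bar\mu>1$, hold already for $d\ge2$.*

The following heuristic explains the rates; the proofs are in Appendix A. At distance $r$ from the optimum, the chosen learning rate has order $r^2$. Each step therefore adds a random kick of size $r^2$ to the velocity, while the true gradient adds only $r^3$. The momentum is close to its cap when the velocity points downhill, and close to zero otherwise. Now count the rounds needed to halve $r$.

- Without momentum, the kicks average out. The speed is $r^3$, so halving takes $r^{-2}$ rounds.
- With a cap below one, good kicks last a constant factor longer than bad ones. The speed is $r^2$, so halving takes $r^{-1}$ rounds.
- With cap one, the downhill velocity is a random walk reflected at zero. It covers a distance $r^2n^{3/2}$ in $n$ rounds, so halving takes $r^{-2/3}$ rounds.
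- With a larger finite cap, a good kick is amplified to size $r$ in order $\log(1/r)$ rounds.
- With no cap, a single round amplifies it.

In the last four cases the true gradient plays no part in the count. The next theorem makes this precise.

**Theorem 2** (Training on noise). *Let $d\ge2$ and $\bar\mu>0$. Then $\mathbb E\sum_t\alpha_t<\infty$. Moreover, the law of the infinite sequence of training gradients $H(\theta-\mathbf c)$ is absolutely continuous with respect to that of an i.i.d. $\mathcal N(0,\mathrm{diag}(h_i^2\sigma_i^2))$ sequence.*

So no test can separate the training gradients from pure noise with certainty, even from infinitely many of them. If we replace them by pure noise and leave the tuning rule unchanged, the iterates still converge to the optimum with positive probability.

#### 2.2.4 Spherical case

The constants in Theorem 1 hide the dimension. To see when the effect begins, take $h_i=h$, $\sigma_i=\sigma$ and $\theta_0\sim\mathcal N(0,\omega^2I)$. Wu et al. (2018, Theorems 3 and 4) show that the greedy schedule is the optimal SGD schedule here. Its excess loss after $t$ steps is

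$$\mathcal E_t^*=\frac{hd}{2(\omega^{-2}+t\sigma^{-2})}.$$

**Theorem 3** (Onset after order $d$ steps). *In this setting:*

*(a) For $t<d$, any learning rates and momenta, even if chosen with knowledge of all the noise, give expected excess loss at least $(1-t/d)\,\mathcal E_t^*$ after $t$ steps.*

*(b) For $k=1$, $0<\bar\mu\le1$ and $t\ge3$, the exact online meta-optimizer satisfies*

$$\mathbb E\,\mathcal E(\theta_t)\le\frac{h\sigma^2}{2}\left(\frac{256\,d}{\bar\mu\,t}\right)^2 .$$

For large $t$ we have $\mathcal E_t^*\sim h\sigma^2d/(2t)$. Feedback therefore gains almost nothing while $t\ll d$, and overtakes the optimal schedule after order $d$ steps for fixed $\bar\mu$, $\omega$ and $\sigma$.

## 3 CONCLUSION

We compared schedules with exact online meta-optimization on the noisy quadratic. Once momentum is adapted, they have different convergence rates. The momentum cap determines the rate, and a fixed horizon affects only the constants.

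These results do not contradict the finite-time experiments of Wu et al. Theorem 3 suggests that schedules remain a good model for runs which are short relative to the dimension, although we have proved this only for spherical problems. For long runs, an idealized meta-optimizer can pass enough information through two scalars to dominate training. The data used for its meta-objective should then be counted as training data.

We have not analyzed sampled meta-objectives, or lookaheads of a different length from the re-tuning interval. We also leave open the general lower bounds for $\bar\mu\le1$ in dimensions below 8.

## A PROOFS OF THEOREMS

Section A.1 describes a single round. We prove the upper bounds of Theorem 1 in A.2, Theorem 2 in A.3, the lower bounds of Theorem 1 in A.4, and Theorem 3 in A.5. The positive constants $c,C$ may change from line to line. They never depend on the current state or on time.

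### A.1 DYNAMICS OF ONE ROUND

Put $x=H^{1/2}\theta$ and $u=H^{1/2}v$, so that $\mathcal E=|x|^2/2$. A round starts from $(x^0,u^0)=(x,u)$ and performs

$$u^{j+1}=\mu u^j+\alpha(z^j-Hx^j),\qquad x^{j+1}=x^j+u^{j+1},$$

where $z^j\sim\mathcal N(0,\Sigma)$ and $\Sigma=\mathrm{diag}(h_i^3\sigma_i^2)$. Write $(x',u')=(x^k,u^k)$ and $J(\alpha,\mu)=\mathbb E|x'|^2$.

A minimizer exists. Indeed, the last noise term gives $J\ge\alpha^2\operatorname{tr}\Sigma$, and for bounded $\alpha$ we have $\mathbb Ex'=\mu^ku+O(\mu^{k-1})$ as $\mu\to\infty$.

We use the following quantities, adding a subscript $t$ for round $t$.

- The *radius* is $r=|x|$, the *slope* is $s=-\langle x,u\rangle$, and the *gain* is $G=r^2-\min J$.
- For the chosen $\mu$, let $m_j=\mu+\dots+\mu^j$, $m=m_k$ and $p=mu$. Note that $|\mu^ku|\le|p|$.
- Let $\bar m=\bar\mu+\dots+\bar\mu^k$. Let $p^*$ minimize $|x+\cdot\,|$ over $\{\ell u:0\le\ell\le\bar m\}$.
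- A state is *capped* if $0<\bar\mu<\infty$, $u\ne0$ and $s\ge\bar m|u|^2$. In that case $p^*=\bar mu$.

For $\mu=0$ and $\alpha\le1/h_{\max}$ we have $J\le(1-\alpha h_{\min})r^2+k\alpha^2\operatorname{tr}\Sigma$. Taking $\alpha=c\min(1,r^2)$ gives

$$G\ge c\min(r^2,r^4). \tag{3}$$

Taking $\alpha=0$ instead gives, for every finite $\ell\in[0,\bar m]$,

$$G\ \ge\ r^2-|x+p^*|^2\ \ge\ \max\{|p^*|^2,\ 2\ell s^+-\ell^2|u|^2\}. \tag{4}$$

In particular, $|x_t|^2$ is a supermartingale.

**Lemma 1.** *There are $r_0,\varepsilon\in(0,1]$ with the following properties. Suppose $0<r\le r_0$, and write $x'=x+p+\eta$ and $u'=\mu^ku+\zeta$.*

*(i) We have $\alpha\le Cr^2$, $|p|\le3r$, and $\mathbb E|x^j|^2\le Cr^2$ for $j\le k$. The vectors $\eta,\zeta$ are Gaussian with means $O(r^3)$ and covariances $O(r^4)$.*

*(ii) We have $|x+p|^2\le|x+p^*|^2+Cr^4$ and $|p-p^*|\le Cr^2$.*

*(iii) If $|p|\le\varepsilon r$, then $\operatorname{Cov}\zeta\succeq cr^4I$. We call such a state regular.*

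*Proof.* Let $w_j=1+\mu+\dots+\mu^j$ and $a=\alpha w_{k-1}$. At the minimizer $J\le r^2$, so $\alpha\le Cr$.

The coefficient of $z^0$ in $x'$ is $\alpha\,\Pi(\mu,\alpha H)$. Here $\Pi$ is a fixed polynomial of degree at most $k-1$ in $\mu$, and $\Pi(\mu,0)=w_{k-1}$. This coefficient is therefore $a(I+O(\alpha))$, uniformly in $\mu\ge0$. Using $J\le r^2$ again gives $a\le Cr$.

Now hold the chosen $\mu$ fixed and let $a$ vary in $[0,Cr]$. Unrolling the updates gives

$$x^j=x+m_ju+\eta^j,\qquad \eta^j=\alpha\sum_{i<j}w_{j-1-i}(z^i-Hx^i). \tag{5}$$

By induction on $j$, we have $|\mathbb E\eta^j|\le Ca(r+|p|)$, and the coefficient of $z^i$ in $\eta^j$ is $\alpha w_{j-1-i}I+O(a^2)$. At the minimizer $|\mathbb Ex'|\le r$, so $|p|\le3r$ for small $r$.

Substituting back into (5),

$$\mathbb E\eta^k=-aBHx+O(a|p|+a^2r),\qquad B=\sum_{j<k}w_j/w_{k-1}\in[1,k].$$

Hence

$$J=|x+p|^2-2aB\langle x,Hx\rangle+O(ar|p|)+V(a),\qquad ca^2\le V(a)\le Ca^2. \tag{6}$$

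Comparing with $a=0$ shows that the minimizer has $a\le Cr^2$. So $\min J\ge|x+p|^2-Cr^4$, and (4) gives the first claim in (ii). The second follows from the projection inequality $|x+p|^2\ge|x+p^*|^2+|p-p^*|^2$.

Suppose $|p|\le\varepsilon r$ with $\varepsilon$ small. Taking $a$ to be a small multiple of $r^2$ in (6) gives $\min J\le|x+p|^2-cr^4$. Since (6) also gives $J\ge|x+p|^2-Car^2$, the minimizer has $a\ge cr^2$.

Finally, $\zeta=\alpha\sum_{i<k}\mu^{k-1-i}(z^i-Hx^i)$. Its mean is $O(ar)$ and its noise coefficients are $\alpha\mu^{k-1-i}I+O(a^2)$. The largest of the numbers $\alpha\mu^{k-1-i}$ lies in $[a/k,a]$. This gives (iii) and the rest of (i). □

Combining Lemma 1 with (3) and (4), we get for $r\le r_0$

$$|p|^2+\mathbb E|u'|^2\le CG,\qquad \operatorname{Var}|x'|^2\le Cr^6\le Cr^2G. \tag{7}$$

Since $\alpha\le Cr$ always holds, we also have

$$\alpha\le Cr^2\quad\text{at every state.} \tag{8}$$

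**Lemma 2.** *Let $\bar\mu>0$. After decreasing $r_0$ and $\varepsilon$, the following holds at every regular state. The next slope $s'=-\langle x',u'\rangle$ satisfies*

$$s'=q+\xi+O(r^4),\qquad q=\mu^k(s-m|u|^2),\qquad \xi=s'-\mathbb Es',$$

*with $\mathbb E\xi^2\ge cr^6$ and $\mathbb E\xi^4\le Cr^{12}$. Moreover, $\mathbb E(s')^+\ge cr^3$. If the state is not capped, then $\mathbb P(s'\le0)\ge1/8$.*

*Proof.* Expanding the inner product gives $s'=q-\langle x,\zeta\rangle-R$, where

$$R=\langle p,\zeta\rangle+\langle\eta,\mu^ku\rangle+\langle\eta,\zeta\rangle.$$

By Lemma 1, both $R$ and $\langle x,\zeta\rangle$ have mean $O(r^4)$, and $\|R\|_{L^4}\le C(\varepsilon+r)r^3$. The variable $\langle x,\zeta\rangle$ is Gaussian with standard deviation in $[c_0r^3,Cr^3]$. Decreasing $\varepsilon$ and $r_0$ does not affect $c_0$ or $C$. The claims about $\xi$ follow.

To bound $q$, consider three cases.

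- If the state is capped, then $q\ge0$.
- If $s\le0$, then $p^*=0$. Lemma 1(ii) gives $2m|s|+m^2|u|^2\le Cr^4$, so $|q|\le Cr^4$.
- Otherwise $\langle x+p^*,u\rangle=0$, so $|q|\le|\mu^ku|\,|p-p^*|\le C\varepsilon r^3$.

For small $\varepsilon$ and $r_0$, we therefore have $q\ge-c_0r^3/4$ always, and $q\le c_0r^3/4$ at uncapped states. Also, $|R|\le c_0r^3/4$ with probability at least $0.99$. Each of the two events $\pm\langle x,\zeta\rangle\ge c_0r^3$ has probability at least $1/7$. Since $1/7-0.01>1/8$, the remaining claims follow. □

### A.2 UPPER BOUNDS

Let $e_t=\mathbb E|x_t|^2$. For a run started at an arbitrary state, define

$$\Gamma_n=|x_0|^2-\mathbb E|x_n|^2=\sum_{t<n}\mathbb EG_t .$$

This is nondecreasing in $n$. In this section $r=|x_0|$ is the starting radius.

#### A.2.1 Caps below one

The event $\{|x_t|^2\ge e_t/2\}$ contributes at least half of $e_t$. So (3) gives $e_t-e_{t+1}\ge ce_t\min(1,e_t)$, and hence $e_t=O(t^{-1})$.

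Let $0<\bar\mu<1$ and $r\le r_0$. If the initial state is not regular, then $G_0\ge cr^2$ by (7). If it is regular, then (4) with $\ell=\bar\mu$, Lemma 2 and (7) give $\mathbb EG_1\ge cr^3-CG_0$. In both cases $\Gamma_2\ge cr^3$.

Using (3) for $r>r_0$, we obtain $e_t-e_{t+2}\ge ce_t\min(1,\sqrt{e_t})$. Hence $e_t=O(t^{-2})$.

#### A.2.2 Reduction to one scale

For $\bar\mu\ge1$, define

$$T(r)=\begin{cases}1+r^{-2/3},&\bar\mu=1,\\ 1+\log^+(1/r),&1<\bar\mu<\infty,\\ 1,&\bar\mu=\infty.\end{cases}$$

We will show that, from every state with $r>0$,

$$\Gamma_n\ge cr^2\qquad\text{whenever }n\ge CT(r). \tag{9}$$

This is enough. If $e_t\le R^2$ and $n=\lceil CT(R/2)\rceil$, the Markov property gives

$$e_{t+n}\le e_t-c\,\mathbb E\big[|x_t|^2;\ |x_t|\ge R/2\big]\le(1-3c/4)R^2 .$$

Sum these times over a geometric sequence of radii. Reaching $e_t\le R^2$ then takes $O(R^{-2/3})$, $O(\log^2(1/R))$ and $O(\log(1/R))$ rounds in the three cases. These are the claimed upper bounds.

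By (3), it suffices to prove (9) for small $r$. Fix $0<\delta\le\varepsilon/2$ and let

$$\tau=\min\{t:\ \big||x_t|-r\big|>\delta r\ \text{ or }\ |p_t|>\delta r\}.$$

Before $\tau$, every state is regular and has radius in $[r/2,2r]$.

**Lemma 3.** $\mathbb P(\tau<n)\le C\delta^{-2}\,\Gamma_n/r^2$.

*Proof.* Write $|x_{n\wedge\tau}|^2-r^2=Z-\sum_{t<n\wedge\tau}G_t$. Here $Z$ is a sum of martingale differences, and $\mathbb EZ^2\le Cr^2\Gamma_n$ by (7).

Suppose $\tau<n$. If the radius has left its interval, then $|Z|$ or $\sum_{t<n}G_t$ is at least $\delta r^2/2$. Otherwise $|p_\tau|>\delta r$, and (7) gives $G_\tau\ge c\delta^2r^2$. The inequalities of Chebyshev and Markov finish the proof. □

#### A.2.3 The critical cap

Let $\bar\mu=1$, so that $\bar m=k$, and take $\delta=\varepsilon/2$. Write $\mathbb E_t$ for expectation given the history up to the start of round $t$. For $t<\tau$ we claim

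$$\mathbb E_t|u_{t+1}|^2\le|u_t|^2+Cr^4,\qquad s_{t+1}\ge s_t^++\xi_t-C(|u_t|^2+r^4). \tag{10}$$

The first inequality follows from Lemma 1(i). For the second, the case $s\le0$ is in the proof of Lemma 2. If $s>0$, Lemma 1(ii) gives $|x+p|^2\le|x+ku|^2+Cr^4$, and so $(k-m)s\le C(|u|^2+r^4)$. Since $1-\mu^k\le k-m$, we get $q\ge s-C(|u|^2+r^4)$, as required.

Let $M_t=\sum_{j<t\wedge\tau}\xi_j$. Call a state *slow* if $|u|^2\le\lambda|x|^{10/3}$, where $\lambda\in(0,1)$ is a small constant chosen in Step 1.

**Step 1: slow initial states.** Let $n=\lfloor\lambda r^{-2/3}\rfloor$. The constants in the displays of this step do not depend on $\lambda$. By Lemma 3, we may assume that $\mathbb P(\tau<n)$ is below any chosen positive constant, since otherwise (9) already holds.

For $1\le t<n$, Lemma 2 then gives $\mathbb EM_t^2\ge cr^6t$. Burkholder's inequality gives $\mathbb EM_t^4\le Cr^{12}t^2$. By Hölder's inequality,

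$$\mathbb EM_t^+=\tfrac12\mathbb E|M_t|\ge cr^3\sqrt t .$$

By Cauchy–Schwarz, the event $\{\tau<n\}$ contributes at most half of this lower bound.

By (10), $\mathbb E|u_{t\wedge\tau}|^2\le Cr^4n$ for $t\le n$. On $\{\tau\ge n\}$, (10) also gives

$$s_t\ge M_t-C\sum_{j<t}(|u_j|^2+r^4).$$

Therefore $\mathbb E[s_t^+;\ \tau\ge n]\ge cr^3\sqrt t-Cr^4n^2$. Apply (4) with $\ell=1$ and sum over $t<n$:

$$\Gamma_n\ge cr^3n^{3/2}-Cr^4n^3\ge(c\lambda^{3/2}-C\lambda^3)\,r^2 .$$

Fix $\lambda$ small enough that the bracket is positive. This proves (9) for slow states.

**Step 2: arbitrary initial states.** Let $\tau'$ be the minimum of $\tau$ and the first time at which the state is slow or uncapped. For $t<\tau'$ the state is capped, so

$$q_t\le s_t-m|u_t|^2\le s_t-|u_t|^2+Cr^2|u_t|.$$

It is also not slow. For small $r$ we conclude that

$$s_{t+1}\le s_t+\xi_t-cr^{10/3},\qquad G_t\ge2s_t-|u_t|^2\ge s_t\ge0 .$$

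Let $N=\lceil Ar^{-2/3}\rceil$, with $A\ge1$ a large constant. By Doob's inequality, $\max_{t\le2N}|M_t|\le Cr^3\sqrt N$ with probability at least $3/4$. If this holds and $\tau'>2N$, then every $t\le N$ satisfies

$$s_t\ge s_{2N}+cNr^{10/3}-2Cr^3\sqrt N\ge r^{8/3}.$$

In that case $\sum_{t<N}G_t\ge r^2$. So if $\mathbb P(\tau'>2N)\ge1/2$, then $\Gamma_N\ge r^2/4$ and we are done.

Otherwise $\tau'\le2N$ with probability at least $1/2$. Suppose the state at $\tau'$ is uncapped and $\tau'<\tau$. By Lemma 2, $s_{\tau'+1}\le0$ with conditional probability at least $1/8$. Unless $\tau$ intervenes, Lemma 1 then gives $|p_{\tau'+1}|\le Cr^2$. The following velocity has second moment $O(r^4)$, so with probability at least $1/2$ its squared norm is at most $\lambda(r/2)^{10/3}$.

Thus, with probability at least $c$, by time $2N+2$ either $\tau$ has occurred or we have reached a slow state with radius in $[r/2,2r]$. Lemma 3 handles the first alternative. Step 1 and the strong Markov property handle the second. This proves (9) for $\bar\mu=1$.

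#### A.2.4 Caps above one

Suppose first that $1<\bar\mu<\infty$, and let $\rho=\bar\mu^k>1$. At a capped state, $(\rho-\mu^k)|u|\le(\bar m-m)|u|=|p^*-p|$. So if round $t$ is capped and $|x_t|\le2r$, Lemma 1 gives $\mathbb E_t|u_{t+1}-\rho u_t|\le Cr^2$.

Given $t_0$, let $\tau'$ now be the first $t\ge t_0$ at which the state is uncapped or $|x_t|>2r$. Sum the errors with weights $\rho^{t_0-t-1}$ and apply Markov's inequality. There is a constant $C_1$ such that, with conditional probability at least $1/2$,

$$|\rho^{t_0-t}u_t-u_{t_0}|\le C_1r^2\qquad\text{for }t_0\le t\le\tau'. \tag{11}$$

Before $\tau'$ we have $\bar m|u_t|=|p_t^*|\le2r$. Hence, if $|u_{t_0}|\ge2C_1r^2$, then (11) forces

$$\tau'-t_0\le C\log(1/r). \tag{12}$$

When $\bar\mu=\infty$, no state is capped and $\tau'=t_0$.

**Lemma 4.** *Let $\bar\mu>1$, $d\ge2$ and $\gamma=\varepsilon/4$. Start from a state with $s_0\le0$ and sufficiently small radius $r>0$. There are a stopping time $\nu$ and an event determined by time $\nu$, of probability at least $c$, on which*

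$$cT(r)\le\nu\le CT(r),\qquad s_\nu\le0,\qquad|x_\nu|\le(1-\gamma^2/4)r,\qquad\min_{t\le\nu}|x_t|\ge r/2 .$$

*Proof.* Choose a unit vector $\hat e$ with $\langle x_0,\hat e\rangle=-\gamma r$. Fix a large constant $A$, and then take $r$ small.

Since $p_0^*=0$, the initial state is regular. So $u_1$ is Gaussian with mean $O(r^2)$ and covariance between $cr^4I$ and $Cr^4I$. With probability at least $c(A)>0$, it satisfies $|u_1-Ar^2\hat e|\le r^2$.

Take $t_0=1$, and impose (11) as well if $\bar\mu<\infty$. Then $\tau'\le CT(r)$, and $u_t/|u_t|=\hat e+O(1/A)$ for $1\le t\le\tau'$. By Gaussian tail bounds, we may also require $|\eta_t|\le r^{3/2}$ for all $t<\tau'$, at a cost of $o(1)$ in probability.

Put $y_t=x_t+p_t^*$ and $\ell_t=\sum_{j\le t}|p_j^*|$. For $1\le t\le\tau'$, Lemma 1(ii) gives $x_t=y_{t-1}+O(r^{3/2})$. Therefore

$$y_t=x_0+\ell_t\hat e+O\Big(\frac{r+\ell_t}{A}\Big),\qquad \frac{\langle y_t,u_t\rangle}{|u_t|}=\ell_t-\gamma r+O\Big(\frac{r+\ell_t}{A}\Big).$$

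By the definition of $p_t^*$, the inner product is nonpositive whenever $p_t^*\ne0$. Thus $\ell_t\le\gamma r+O(r/A)$ for all $t\le\tau'$, and the radius stays in $[r/2,2r]$.

It follows that the state at $\tau'$ is uncapped, so the inner product is nonnegative there. Hence

$$\ell_{\tau'}=\gamma r+O(r/A),\qquad|y_{\tau'}|=r\sqrt{1-\gamma^2}+O(r/A).$$

This state is regular, because $|p_{\tau'}|\le2\gamma r\le\varepsilon|x_{\tau'}|$.

Set $\nu=\tau'+1$. By Lemma 2, with conditional probability at least $1/8-o(1)$ we have $s_\nu\le0$ and $x_\nu=y_{\tau'}+O(r^{3/2})$. This gives the bounds on the radius. Finally, if $\bar\mu<\infty$, then $\gamma r/2\le\ell_{\tau'}\le CAr^2\rho^{\tau'}$, so $\nu\ge c\log(1/r)$. □

To prove (9), take $\delta=\gamma^2/16$. We first show that, with probability at least $c$, either $\tau$ or a nonpositive slope occurs within $CT(r)$ rounds. We may assume $\tau>0$.

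For $\bar\mu=\infty$, this is Lemma 2. For finite $\bar\mu$, if $|u_0|<2C_1r^2$, then Lemma 1(iii) gives $|u_1|\ge2C_1r^2$ with probability at least $c$. So (12) applies with $t_0=0$ or $t_0=1$. At time $\tau'$, either $\tau$ has occurred or the state is regular and uncapped, and then Lemma 2 applies.

If a nonpositive slope occurs before $\tau$, Lemma 4 reduces the radius to at most $(1-4\delta)(1+\delta)r<(1-\delta)r$ with probability at least $c$. Altogether $\mathbb P(\tau<CT(r))\ge c$, and Lemma 3 gives (9). This completes the upper bounds. □

### A.3 COMPARISON WITH PURE NOISE

Let $\bar\mu>0$. The upper bounds give $\sum_te_t<\infty$, so $\mathbb E\sum_t\alpha_t<\infty$ by (8).

Almost surely, only finitely many rounds have $|x_t|>r_0$. Applying Lemma 1(i) to the others gives $\sum_t\sum_{j<k}|x_t^j|^2<\infty$ almost surely.

The whole run is a deterministic function of the vectors $g=z-Hx$, one per step. These are a fixed invertible linear image of the training gradients. Let $\mathbb P$ be their law, and let $\mathbb Q$ be the law under which they are i.i.d. $\mathcal N(0,\Sigma)$.

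Number the individual steps by $i$, and let $\beta_i$ be the value of $-\Sigma^{-1/2}Hx$ before step $i$. The likelihood ratio $\Lambda_n=d\mathbb P/d\mathbb Q$ of the first $n$ steps satisfies

$$\log\Lambda_n=\sum_{i<n}\langle\beta_i,\Sigma^{-1/2}z_i\rangle+\frac12\sum_{i<n}|\beta_i|^2 .$$

Under $\mathbb P$, the second sum converges almost surely. The first is a martingale whose predictable quadratic variation $\sum_i|\beta_i|^2$ is finite, so it converges too. Thus

$$\sup_n\Lambda_n<\infty\qquad\mathbb P\text{-almost surely.} \tag{13}$$

With $\Lambda=\limsup_n\Lambda_n$, every event $S$ satisfies $\mathbb P(S)=\int_S\Lambda\,d\mathbb Q+\mathbb P(S\cap\{\Lambda=\infty\})$ (Durrett, 2019, Theorem 4.3.5). The last term vanishes by (13). This proves Theorem 2. □

### A.4 LOWER BOUNDS

Write $\|y\|=|\Sigma^{-1/2}y|$, so that the noise is isotropic in this norm. For $0<a\le d-2$, the function $\|y\|^{-a}$ is superharmonic in these coordinates. Hence

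$$\mathbb E\|y+\alpha z\|^{-a}\le\|y\|^{-a}\qquad\text{for }z\sim\mathcal N(0,\Sigma). \tag{14}$$

We also need a way to enter the region near the optimum. The first round has $\alpha_0>0$ by (3). Given its penultimate iterate $y$, the point $x_1$ therefore has an everywhere positive density. Moreover, $s_1=-\langle x_1,x_1-y\rangle\le0$ whenever $\langle x_1,y\rangle\le0$. So for every $r_1>0$,

$$\mathbb P\big(r_1/2\le|x_1|\le r_1,\ s_1\le0\big)>0. \tag{15}$$

#### A.4.1 No momentum

Let $\bar\mu=0$. When $\alpha$ is small, (14) gives

$$\mathbb E\big[\|x^{j+1}\|^{-2}\,\big|\,x^j\big]\le\|(I-\alpha H)x^j\|^{-2}\le(1+C\alpha)\|x^j\|^{-2}.$$

By (8), a round starting at a small enough radius $0<r\le r_0$ thus has $\mathbb E\|x'\|^{-2}\le\|x\|^{-2}+C$.

Start from the event (15) with $r_1=r_0/2$. The supermartingale $|x_t|^2$ then stays at most $r_0^2$ forever with conditional probability at least $3/4$. Let $\Omega$ be the event that both happen. Stopping when the radius first exceeds $r_0$ gives $\mathbb E[\|x_t\|^{-2};\Omega]\le Ct$. Jensen's inequality gives $e_t\ge c/t$.

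#### A.4.2 Positive caps up to one

Let $0<\bar\mu\le1$ and $d\ge8$. We must control both the speed and the chance that the velocity points almost exactly at the optimum. One function does both. Define

$$b(x,u)=\inf_{\ell\in\mathbb R}\|x+\ell u\|,\qquad F(x,u)=\frac{\|u\|^2}{b(x,u)^4},$$

with $F=\infty$ if $b=0$. When $F$ is finite, $F(x+u,u)=F(x,u)$ and $F(x,\mu u)=\mu^2F(x,u)$.

Write $F^j=F(x^j,u^j)$. Both $x^{j-1}$ and $x^j$ lie on the line $x^j+\mathbb Ru^j$, so

$$\frac1{\|x^j\|}-\frac1{\|x^{j-1}\|}\le\frac{\|u^j\|}{\|x^j\|\,\|x^{j-1}\|}\le\sqrt{F^j}. \tag{16}$$

**Lemma 5.** *If $F(x,u)<\infty$ and $z\sim\mathcal N(0,\Sigma)$, then $\mathbb EF(x,u+\alpha z)\le F(x,u)+C\alpha^2\|x\|^{-4}$.*

*Proof.* Use coordinates in which $\Sigma=I$, and split $u$ into parts parallel and perpendicular to $x$. Then $F=f(u)/\|x\|^4$, where $f(u)=\|u\|^6/\|u_\perp\|^4$. With $y=\|u_\parallel\|^2/\|u_\perp\|^2$, differentiation gives

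$$\Delta f=-4(d-7)y^3+(60-6d)y^2+36y+2d+4 .$$

Since $d\ge8$, this is bounded above on $y\ge0$.

If $u\ne0$, then $u_\perp\ne0$, and a Brownian motion $W$ started at $u$ never meets the line $\{u_\perp=0\}$. By Itô's formula, $f(W_t)-Ct$ is a local supermartingale. Localization and Fatou's lemma at time $\alpha^2$ give the claim.

If $u=0$, then $\mathbb Ef(\alpha z)=\alpha^2\mathbb Ef(z)$, which is finite because $d-1>4$. □

Work under $\mathbb Q$, and condition on the state $(x,u)$ at the start of a round. Lemma 5 gives

$$\mathbb E_{\mathbb Q}F^{j+1}\le\bar\mu^2\,\mathbb E_{\mathbb Q}F^j+C\alpha^2\,\mathbb E_{\mathbb Q}\|x^j\|^{-4}.$$

By (5), under $\mathbb Q$ the point $x^j$ is $x+m_ju$ plus a centered Gaussian whose covariance is a multiple of $\Sigma$. By (14) and (8), the last term is at most $C|x|^4\|x+m_ju\|^{-4}$.

If $\|m_ju\|\le\|x\|/2$, this is at most $C$. Otherwise $\|x\|\le2k\bar\mu\|u\|$, and it is at most $C\bar\mu^2|x|^2F(x,u)$. Writing $F_t=F(x_t,u_t)$, we conclude that for $1\le j\le k$,

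$$\mathbb E_{\mathbb Q}\big[F_t^j\,\big|\,x_t,u_t\big]\le\bar\mu^2(1+C_2|x_t|^2)F_t+C .$$

Let $D_t=\prod_{i<t}(1+C_2|x_i|^2)$. Since $F_0=0$, induction shows that all the $F_t^j$ are almost surely finite, and that

$$\mathbb E_{\mathbb Q}\big[F_t^j/D_{t+1}\big]\le C\sum_{i=0}^t\bar\mu^{2i}.$$

Under $\mathbb P$, both $D_\infty$ and $\sup_n\Lambda_n$ are finite almost surely, by A.3. Choose $K$ so that $\Omega=\{D_\infty\sup_n\Lambda_n\le K\}$ has $\mathbb P(\Omega)\ge1/2$. Then

$$\mathbb E[F_t^j;\Omega]\le K\,\mathbb E\frac{F_t^j}{D_{t+1}\Lambda_{k(t+1)}}=K\,\mathbb E_{\mathbb Q}\frac{F_t^j}{D_{t+1}}\le CK\sum_{i=0}^t\bar\mu^{2i}.$$

The right side is $O(1)$ for $\bar\mu<1$ and $O(t)$ for $\bar\mu=1$. Summing (16) and using Cauchy–Schwarz, $\mathbb E[\|x_t\|^{-1};\Omega]$ is $O(t)$ in the first case and $O(t^{3/2})$ in the second. Jensen's inequality gives $e_t\ge ct^{-2}$ and $e_t\ge ct^{-3}$, respectively.

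#### A.4.3 Caps above one

Start from the event (15) with $r_1$ small, and apply Lemma 4 successively $j$ times. By the strong Markov property, this succeeds with probability at least $c^{j+1}$. Throughout these stages, the radius is at least $2^{-j-1}r_1$.

Stage $i$ starts at radius at most $(1-\gamma^2/4)^{i-1}r_1$. For finite $\bar\mu$ it therefore lasts at least $ci$ rounds, so the $j$ stages last at least $cj^2$ rounds. For $\bar\mu=\infty$ they last at least $j$ rounds.

Take $j=\lceil C\sqrt t\rceil$ in the first case and $j=t$ in the second. We obtain $e_t\ge\exp(-C\sqrt t)$ and $e_t\ge\exp(-Ct)$, respectively. This completes the proof of Theorem 1. □

### A.5 SPHERICAL CASE

**(a)** When $H=hI$, induction on (1) shows that the iterate after $t$ steps lies in the affine hull of $\theta_0,\mathbf c_1,\dots,\mathbf c_t$, whatever the hyperparameters are.

Let $Y$ be the standard Gaussian matrix with columns $\theta_0/\omega,\mathbf c_1/\sigma,\dots,\mathbf c_t/\sigma$. Let $\ell=(\omega^{-1},\sigma^{-1},\dots,\sigma^{-1})$. The affine hull is $\{Yw:\langle w,\ell\rangle=1\}$.

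Rotate $\ell$ onto the first axis, which preserves the law of $Y$. The squared distance from the origin to the hull becomes $|\ell|^{-2}$ times the squared distance from the first column to the span of the other $t$ columns. Its expectation is $(d-t)/|\ell|^2$. Multiplying by $h/2$ proves (a).

**(b)** Rescale so that $h=\sigma=1$. Put $y=x+\mu u-\alpha x$. Then $x'=y+\alpha z$, $u'=x'-x$ and $J=|y|^2+\alpha^2d$.

Multiplying $(\alpha,\mu)$ by a number in $[0,1]$ preserves feasibility and multiplies $u'$ by that number. Optimality therefore gives $\mathbb Es'=-\mathbb E\langle x',u'\rangle\ge0$. It follows that

$$G=\mathbb E|u'|^2+2\mathbb Es'\ge\mathbb E|u'|^2\ge|y-x|^2 .$$

Suppose $G\le r^2/16$, so that $|y-x|\le r/4$. Optimality in $\alpha$ gives $\alpha d\ge\langle y,x\rangle\ge3r^2/4$. The part of $s'$ which is odd in $z$ is $-\alpha\langle2y-x,z\rangle$, and $|2y-x|\ge r/2$. By the symmetry of $z$,

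$$2\,\mathbb E(s')^+\ge\mathbb E|s'|\ge\sqrt{2/\pi}\;\alpha\,|2y-x|\ge\frac{r^3}{4d}.$$

Apply (4) to the next round with $\ell=\bar\mu$, and use $\bar\mu^2\mathbb E|u'|^2\le G$. Including the case $G>r^2/16$, every state satisfies

$$\Gamma_2\ge\min\Big\{\frac{r^2}{16},\ \frac{\bar\mu r^3}{4d}\Big\}.$$

The choice $\alpha=1$, $\mu=0$ shows that $e_t\le d$ for $t\ge1$. Restricting to $\{|x_t|^2\ge e_t/2\}$ as in A.2.1, we get

$$e_t-e_{t+2}\ge\frac{\bar\mu\,e_t^{3/2}}{32d}\qquad(t\ge1).$$

By convexity, $e_{t+2}^{-1/2}\ge e_t^{-1/2}+\bar\mu/(64d)$. The sequence $e_t$ is nonincreasing, and $\lfloor(t-1)/2\rfloor\ge t/4$ for $t\ge3$. Hence $e_t\le(256d/(\bar\mu t))^2$, which is (b). □
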